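# The Price of One Score: Tight Regret for Multi-resource Control with Inference Ranges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. control several radio resources from one aggregate utility score per period. They accelerate learning with inference ranges, which are intervals known to contain the latent utilities. We determine how much such ranges can help. We assume additive utilities, unrestricted combinations of control signals, fixed and correct ranges, a known horizon, and Gaussian noise of known variance, possibly zero. For every profile of range widths, we find the minimax regret under the worst placement of the ranges, up to universal constants. It is the sum of the regrets that the resources would incur separately, plus the optimal value of a single-machine scheduling problem. With $K$ resources, the scheduling term can exceed the other by a factor of order $K$. The upper bound uses orthogonal codes of unequal lengths. The lower bound rests on a bounded random mask under which $t$ adaptive, exact linear measurements can detect a shift in only $O(t)$ coordinates.**

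***Index Terms*—Combinatorial bandits, aggregate feedback, side information, minimax regret, scheduling**

## I. Introduction

A controller in an open radio access network (O-RAN) manages many resources, but may receive only an occasional score for their combined performance. Zhang et al. [1] model this as a bandit problem. The controller chooses one of $Q$ signal levels for each of $K$ resources, holds them for $\chi$ timesteps, and observes one score. Their algorithm OLAS maintains a confidence ellipsoid, which an inner loop, GASH, cuts using side information. One form of side information, also used in their experiments, is an *inference range* for each latent utility.

For horizon $T$ and optimality gap $\Delta$, the regret bound stated in [1] is $\tilde O(\Lambda\chi K^2Q^2U_{\max}/\Delta)$, where $U_{\max}$ bounds the utility. Side information enters only through a factor $\Lambda\le1$ that depends on the run of the algorithm. This leaves open **how much any controller can gain from ranges of given widths**. The question raises two **research challenges**.

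*The resources compete for one score.* Exploring them one at a time is slow. Exploring them together lets a resource with wide ranges obscure one with narrow ranges.

*Low-noise scores are real numbers.* One score can carry arbitrarily many bits, so counting bits gives no lower bound. Gaussian priors are also unavailable, because they leave the ranges.

Under the model of Section III, we make the following **technical contributions**.

First, we determine the minimax regret for every width profile, under the worst placement of the ranges. Let $w_{kq}$ be the width for level $q$ of resource $k$, and let $n=T/\chi$. In units of periods, and up to universal constants, the answer is

$$\sum_k s_k\;+\;\min_\pi\sum_k\max_q\, w_{kq}\min\{\pi(k,q),n\}.$$

Here $s_k$ is the minimax rate of resource $k$ alone, and $\pi$ ranges over orderings of all pairs $(k,q)$. The second term is the price of aggregation.

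Second, we give an algorithm that attains this rate for every placement of the ranges. For concentric ranges, we also characterize all achievable trade-offs between the worst-case regrets of the individual resources, up to a universal factor.

Third, we prove the matching lower bound for all algorithms and all noise levels. It applies to every inner loop whose side information comes from the ranges.

Finally, we evaluate the formula in three scenarios. With a common width $w$ and independent noise of variance $V$ per timestep, the regret over $T$ timesteps is

$$\Theta\big(K\min\{wT,\ \sqrt{VQT}+\chi KQw\}\big).$$

Section II reviews related work and Section III gives the model. Sections IV and V prove the two bounds, Section VI evaluates them, and Section VII concludes.

## II. Related Work

**Bandits with interval information.** Sharma et al. [2] use bounds on mean rewards to reduce exploration, with constant-factor regret improvements in linear bandits. Cesa-Bianchi and Shamir [3] use rough loss estimates in adversarial bandits, and our initial pruning and recentering follow their idea. Neither work characterizes the effect of unequal widths on resources that share one score.

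**Aggregate feedback and initial learning costs.** OLAS builds on ConfidenceBall [4]. Zimmert and Seldin [5] give gap-dependent bounds for product action sets, with rewards and noise of unit scale. For $d$-dimensional linear bandits, Russo and Van Roy [6] obtain a Bayesian bound with an additive term of order $d$ times the reward range. Closest to our question, Zhu, Duchi and Van Roy [7] separate a noise term from a prior-dependent initial cost for Gaussian priors. Their lower bound concerns ball-shaped action sets and matches up to logarithms for sufficiently regular spectra. For product action sets, our bounds are worst-case, cover every width profile, and lose no logarithm. They can be polylogarithmic where the initial costs in [6], [7] are polynomial in the dimension (Section VI).

**Experimental design.** Estimating many quantities from signed sums goes back at least to Hotelling [8]. Hadamard designs are used with full-bandit feedback in [9], [10]. We use the variable-length Walsh codes of [11] and pack them subject to the constraint that a resource plays one level at a time. Our knockout and elimination steps adapt standard methods [12], [13].

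**Adaptive linear measurements.** Known lower bounds for detecting or finding a large coordinate use Gaussian noise or communication complexity [14], [15]. We need bounded inputs and exact real answers. Our proof uses the standard reduction to orthonormal measurements and their fibers (see [16]), and the squared-cosine density familiar from the van Trees inequality [17].

## III. Problem Model

Write $[n]=\{1,\dots,n\}$. Resource $k\in[K]$ has $Q_k\ge2$ signal levels. Level $q$ has an unknown utility $u_{kq}$ in a known range $[u^-_{kq},u^+_{kq}]$ of width $w_{kq}$. We label the levels so that $w_{k1}\ge\dots\ge w_{kQ_k}\ge0$. The ranges are *concentric* if, within each resource, they have a common midpoint.

There are $n$ periods. In period $t$, the controller chooses any $a_t\in\prod_k[Q_k]$ and observes

$$Y_t=\sum_k u_{k,a_{tk}}+\xi_t,$$

where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Both $n$ and $\sigma\ge0$ are known, and algorithms may be randomized. The regret of resource $k$ and the minimax regret are

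$$R_k(u)=\mathbb E\sum_{t=1}^n\big(\max_q u_{kq}-u_{k,a_{tk}}\big),\qquad
\mathcal R=\sup_{\text{ranges}}\ \inf_{\text{algorithms}}\ \sup_u\ \sum_kR_k(u).$$

The outer supremum is over placements of ranges with the given widths. When a period consists of $\chi$ timesteps and $Y_t$ is their average score, the regret over timesteps is $\chi\mathcal R$.

The approximate signs in [1, Eq. (7)] are functions of the ranges and the controller's own estimate. OLAS with GASH under that rule is therefore an algorithm in this model. The other proposal in [1], which obtains signs from additional performance measurements, is outside it.

Throughout, $\lesssim$ and $\asymp$ hide only universal constants.

## IV. A Scheduling Framework for Inference Ranges

### A. Regret Budgets

Suppose resource $k$ is given a regret budget $r_k\ge0$. It can afford to ignore level $q$ for about $r_k/w_{kq}$ periods. The levels that are due at time $t$ are

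$$A_k(t)=\{q:\ t\,w_{kq}>r_k\},\qquad N_k(t)=|A_k(t)|.$$

We call $r$ **feasible** if

$$\sum_kN_k(t)\le t-1\quad\text{for all }t\in[n],\tag{1}$$

$$\sum_{q\in A_k(n)}w_{kq}\le r_k\quad\text{and}\quad\sigma^2nN_k(n)\le r_k^2\quad\text{for all }k.\tag{2}$$

Increasing a budget preserves feasibility. Only (1) couples the resources: it asks for one score per due level. Define

$$s_k=\max_{q\in[Q_k]}\min\Big\{nw_{kq},\ \max\Big\{\sum_{i\le q}w_{ki},\ \sigma\sqrt{qn}\Big\}\Big\},$$

$$\Psi=\min_\pi\sum_k\max_q\,w_{kq}\min\{\pi(k,q),n\},$$

where $\pi$ ranges over bijections from the pairs $(k,q)$ to $[\sum_kQ_k]$.

**Lemma 1.** *Condition (2) holds if and only if $r_k\ge s_k$ for all $k$. The minimum of $\sum_kr_k$ subject to (1) is $\Psi$. Hence the least feasible total budget lies between $\max\{\Psi,\sum_ks_k\}$ and $\Psi+\sum_ks_k$.*

*Proof of Lemma 1.* The set $A_k(n)$ is an initial segment of the levels. So (2) says that each $q$ satisfies either $nw_{kq}\le r_k$ or $\max\{\sum_{i\le q}w_{ki},\sigma\sqrt{qn}\}\le r_k$. This is the first claim.

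Given $\pi$, set $r_k=\max_qw_{kq}\min\{\pi(k,q),n\}$. A pair that is due at $t\le n$ has $\pi(k,q)<t$, so (1) holds.

Conversely, assume (1). Give each pair the deadline $D_{kq}=\max\{t\in[n]:tw_{kq}\le r_k\}$, which exists by (1) at $t=1$. For $D<n$, condition (1) at $t=D+1$ shows that at most $D$ pairs have deadline at most $D$. Ordering the pairs by deadline gives $\min\{\pi(k,q),n\}\le D_{kq}$, so $\Psi\le\sum_kr_k$.

For the last claim, add $s_k$ to each coordinate of a minimizer for (1). □

A nearly optimal budget can be found by linear programming. Relax (1) to

$$\sum_{k,q:\,w_{kq}>0}\Big(1-\frac{r_k}{tw_{kq}}\Big)_+\le t-1\quad\text{for all }t\in[n].$$

If $r$ satisfies this relaxation, then $4r$ satisfies (1). Indeed, each pair with $tw_{kq}>4r_k$ contributes more than $1/2$ to the relaxed constraint at $\lceil t/2\rceil$.

### B. Sharing One Score Among Many Comparisons

A *request* names a resource $k$, two of its levels $q,q'$, and a length $m\in\{2,4,8,\dots\}$. Serving it means playing each of the two levels $m$ times and returning an estimate of $u_{kq}-u_{kq'}$. A resource plays a prescribed default level whenever it is not serving a request.

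**Lemma 2.** *Suppose a batch has at most $L$ requests, and the lengths requested by each resource sum to at most $L$. The batch can be served in at most $16L$ periods so that each request of length $m$ has error $\mathcal N(0,2\sigma^2/m)$, whatever the utilities are.*

*Proof of Lemma 2.* Define vectors $W^m_h\in\{\pm1\}^m$, for $0\le h<m$, by

$$W^1_0=(1),\qquad W^{2m}_{2h}=(W^m_h,W^m_h),\qquad W^{2m}_{2h+1}=(W^m_h,-W^m_h).$$

Vectors of the same length are orthogonal. For $m'\ge m$, the restriction of $W^{m'}_{h'}$ to a dyadic block of length $m$ is $\pm W^m_{\lfloor h'm/m'\rfloor}$.

Assume the batch is nonempty. Use $B$ *slots* of two periods each, where $B$ is a power of two with $4L\le B<8L$. Assign dyadic blocks of slots to the requests in nonincreasing order of length. A request of length $m$ takes $m$ slots and adds $1/m$ to the *load* of each.

When a request is to be placed, the total load is at most $L$. So at most $2L$ slots have load above $1/2$, and at most $L$ are used by the same resource. Choose any other slot, and let $J$ be the dyadic block of length $m$ containing it. Each earlier block either contains $J$ or misses it. Hence the resource is free throughout $J$, and the load there is a constant $\ell\le1/2$. Give the request the code $W^m_h$ on $J$, with $h=\lceil m\ell\rceil<m$, and zero elsewhere.

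Consider an earlier request whose block contains $J$. Let it have length $m'$ and index $h'=\lceil m'\ell'\rceil$, where $\ell'$ was the load before it was placed. Then

$$h'/m'<\ell'+1/m'\le\ell\le h/m.$$

Its restriction to $J$ thus has index below $h$. All assigned codes are therefore mutually orthogonal.

In a slot where its code is $+1$, a request plays $q$ and then $q'$. Where the code is $-1$, it reverses the order. Subtract the second score of each slot from the first. Default levels cancel, and the resulting vector is the sum of the codes, weighted by the requested differences, plus independent $\mathcal N(0,2\sigma^2)$ noise. Its inner product with a code, divided by $m$, is the required estimate. □

### C. The Algorithm

In each resource, delete the levels with $u^+_{kq}<\max_iu^-_{ki}$, which cannot be optimal. All remaining ranges contain the point $\max_iu^-_{ki}$. Choose a remaining level $o$ of least width and call it the *anchor*. Dropping the index $k$, every remaining level satisfies

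$$|u_q-u_o|\le w_q+w_o\le2w_q.\tag{3}$$

Phases are indexed by the powers of two $t=1,2,4,\dots$ with $t\le n$. Put $b_t=r/t$ and $\lambda_t=(t/n)^{1/4}$. If $N(n)\ge1$, let $m_t$ be the least power of two that is at least $\max\{2,t\lambda_t/N(n)\}$. Feasibility gives

$$N(t)m_t\le2N(t)+2t\lambda_t\le4t,\qquad \sigma^2/m_t\le b_t^2\lambda_t^3.\tag{4}$$

> **Algorithm 1: Scheduled elimination**
>
> **Input:** the ranges, $n$, and a feasible budget $r$.
>
> **Initialize:** in each resource, admit $o$, and set the active set $S=\{o\}$ and the champion $c_{1/2}=o$.
>
> In phase $t$, all resources perform the following steps together, each with default level $c_{t/2}$.
>
> 1. **Admit.** If $o\in S$, add to $S$ every undeleted level of $A(t)$ that has not been admitted before.
> 2. **Select.** Run a knockout tournament on $S$. In round $j=0,1,\dots$, pair the contenders, with one bye if necessary. Compare each pair with length $m_t2^{\lfloor j/4\rfloor}$ and advance the estimated winner. Call the final winner $c_t$. This step does not change $S$.
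> 3. **Eliminate.** Compare $c_t$ with each other $q\in S$, with length $m_t$. Remove $q$ from $S$ if the estimate of $u_{c_t}-u_q$ exceeds $3b_t$.
>
> Each tournament round and each elimination step is one batch across all resources, served by Lemma 2. Stop after $n$ periods.

**Algorithm interpretation.** The anchor represents all levels that are not yet due. Once the anchor is clearly inferior, so are those levels, and they are never tried.

Since $|S|-1\le N(t)$, a resource has at most $N(t)2^{-j}$ matches in round $j$. By (1) and (4), Lemma 2 applies to that round with $L=4t\,2^{-3j/4}$, and to the elimination step with $L=4t$. A phase therefore needs at most

$$64t\big(1+(1-2^{-3/4})^{-1}\big)<256t$$

periods. We pad it with default levels to exactly $256t$ periods, so the phases cover the horizon.

### D. Regret Analysis

**Theorem 1 (Upper Bound).** *For every feasible $r$, every placement of the ranges and every $u$ in them, Algorithm 1 satisfies $R_k(u)\lesssim r_k$ for all $k$.*

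Each phase could afford a regret of order $r_k$ by itself. The proof shows that all phases together cost no more than that order.

*Proof of Theorem 1.* Fix a resource. Let $q^*$ be a best level, $w^*$ its width, and $\Delta(q)=u_{q^*}-u_q$. If $N(n)=0$, only the anchor is played, and (3) bounds the regret by $2nw^*\le2r$. Assume now that $N(n)\ge1$, so that $r>0$.

We bound the regret of running all phases to completion. Sums over $t$ below are over phases. In particular, $\sum_tt\le2n$, and $\sum_t\lambda_t^\alpha\lesssim1$ for $\alpha\ge1$.

*Step 1: loss from elimination.* Let $U=S\cup\{q^*\}$ while $o\in S$ and $q^*$ has not been admitted, and let $U=S$ otherwise. Initially $q^*\in U$. Only elimination can decrease $\max_{q\in U}u_q$.

Let $q$ be a best element of $U$ just before the elimination step of phase $t$. Write $e_i$ for the error in that step's estimate of $u_{c_t}-u_i$. There are two cases.

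- If $q\in S$ and it is removed, then $u_q-u_{c_t}<e_q-3b_t$.
- If $q\notin S$, then $q=q^*$ and $w^*\le b_t$. It leaves $U$ only if $o$ is removed, and then (3) gives $u_q-u_{c_t}<e_o-b_t$.

The champion stays in $U$. The decrease is therefore at most $(e-b_t)_+\le e^4/b_t^3$, for a single error $e$ whose identity is determined before the batch. By (4), its expectation is at most $12b_t\lambda_t^6=12(r/n)\lambda_t^2$. The expected total decrease over all phases is $O(r/n)$.

*Step 2: quality of the champions.* In a tournament round, the best utility among the contenders falls by at most the absolute error of the match involving a best contender. The expected loss over the tournament is thus at most a constant times

$$\sum_{j\ge0}\frac{\sigma}{\sqrt{m_t2^{\lfloor j/4\rfloor}}}\lesssim b_t\lambda_t^{3/2}.$$

If $U\ne S$ after admission, then $tw^*\le r$, and $S$ contains the anchor, whose gap is at most $2w^*$. Together with Step 1, this gives

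$$\mathbb E\Delta(c_t)\lesssim r/n+b_t\lambda_t^{3/2}+w^*\mathbf 1\{tw^*\le r\}.$$

Multiplying by $t$ and summing three geometric series yields

$$\sum_tt\,\mathbb E\Delta(c_t)\lesssim r.\tag{5}$$

Also $\Delta(c_{1/2})\le2w^*\le2r$, by (1) at $t=1$.

*Step 3: cost of the comparisons.* If $N(t)=0$, as in phase 1, the resource makes no comparisons. Otherwise, let $Z_q=(u_{c_{t/2}}-u_q)_+$ for levels in $S$ after admission, and $Z_q=0$ for all others.

An old member of $S$ survived the previous elimination, whose threshold was $6b_t$. A new member has $w_q\le2b_t$, and the anchor survived that elimination. In both cases, (3) gives

$$Z_q\le10b_t+|e_q|+|e_o|.$$

Here the errors come from the elimination step of phase $t/2$, and are zero for comparisons that were not made. By (4), $\mathbb EZ_q^2\lesssim b_t^2$. Since $Z$ is supported on the fixed set $A(t)\cup\{o\}$,

$$\mathbb E\|Z\|_2\lesssim b_t\sqrt{N(t)}.$$

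Tournament round $j$ plays at most $2N(t)2^{-j}$ levels, each at most $m_t2^{j/4}$ times. The elimination step plays $c_t$ at most $4t$ times in comparisons, and at most $N(t)$ other levels $m_t$ times each. Use $\Delta(q)\le\Delta(c_{t/2})+Z_q$ and Cauchy–Schwarz. The regret of the phase is at most

$$256t\,\Delta(c_{t/2})+4t\,\Delta(c_t)+m_t\sqrt{N(t)}\,\|Z\|_2\Big(1+\sqrt2\sum_{j\ge0}2^{-j/4}\Big).$$

By Step 2, the expectations of the first two terms sum to $O(r)$. The third has expectation at most a constant times

$$m_tN(t)b_t\le2N(t)\,r/t+2r\lambda_t.$$

Finally, $\sum_t\lambda_t\lesssim1$, and (2) gives

$$\sum_tN(t)\frac rt=\sum_{q\in A(n)}\ \sum_{t:\,r/t<w_q}\frac rt\le2\sum_{q\in A(n)}w_q\le2r.\qquad\square$$

## V. A Matching Lower Bound

### A. Hiding a Shift from Exact Measurements

Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $f(x)=0$ elsewhere. This is a probability density. Write $\mathbf e_i$ for the $i$th coordinate vector and TV for total variation distance.

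**Lemma 3.** *There is a universal constant $C_0\ge1$ with the following property. Let $X$ have finitely many independent coordinates with density $f$. Suppose a randomized procedure makes $t\ge0$ adaptive, exact linear measurements of $X+\theta$, and let $P_\theta$ be the law of its output. Then at most $C_0t$ indices $i$ satisfy $\mathrm{TV}(P_0,P_{4\mathbf e_i})>1/4$.*

The laws of $X$ and $X+4\mathbf e_i$ have disjoint supports, so one direct measurement separates them. The lemma says that combining coordinates saves at most a constant factor over checking them one at a time.

*Proof of Lemma 3.* Put $G(x)=\pi^2/(4f(x))$ on $(-1,1)$. Since $\mathbb EG(X_1)=\pi^2/2$ is finite, we can fix $M\ge1$ with

$$16\,\mathbb E\big[G(X_1)\mathbf 1\{G(X_1)>M\}\big]\le1/100.$$

Set $C_0=1600M$, and suppose that $d>C_0t$ indices have distance above $1/4$. Treat all other coordinates as part of the random seed. We may then work in $\mathbb R^d$, and it suffices to find one index with distance at most $1/4$.

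*Step 1: only the projected shift matters.* Fix the seed. By Gram–Schmidt, we may assume that the measurement vectors $\phi_1,\dots,\phi_t$ are orthonormal. A redundant measurement is replaced by a new orthogonal one, which only adds information. Complete them to an orthonormal basis by a fixed measurable rule.

For an input $z$, put $y_j=\langle\phi_j,z\rangle$. The vector $\phi_j$ depends only on $y_1,\dots,y_{\min\{j-1,t\}}$. Applying Fubini's theorem one coordinate at a time shows that the bijection $z\mapsto y$ preserves Lebesgue measure.

Let $\Pi(z)$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_t$. The maps $z\mapsto z\pm4(I-\Pi(z))\mathbf e_i$ fix the transcript $(y_1,\dots,y_t)$. They translate the other $y$-coordinates by a function of the transcript, so they also preserve Lebesgue measure.

Write $F(z)=\prod_jf(z_j)$ and $v=v(z)=4\Pi(z)\mathbf e_i$. For every event $E$ determined by the transcript, this change of variables gives

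$$\int_EF(z\mp4\mathbf e_i)\,dz=\int_Eg_\pm(z)\,dz,\qquad g_\pm(z)=F(z\mp v(z)).$$

Thus $g_\pm$ are probability densities, and they induce the output laws $P_{\pm4\mathbf e_i}$.

*Step 2: a second-order bound.* For $|x|<1$ and any real $\delta$,

$$\sqrt{f(x+\delta)f(x-\delta)}\ge f(x)\big(1-G(x)\delta^2\big)_+.\tag{6}$$

Indeed, if $|x|+|\delta|\le1$, the left side equals $f(x)-\sin^2(\pi\delta/2)$. Otherwise $\cos(\pi x/2)\le\pi(1-|x|)/2<\pi|\delta|/2$, and the right side is zero.

Let $g=\sqrt{g_+g_-}$. Multiplying (6) over the coordinates gives

$$g(z)\ge F(z)\Big(1-\sum_jG(z_j)v_j^2\Big)\quad\text{on }(-1,1)^d.$$

From now on, integrals also average over the seed. Define $\eta_i=\mathbb E\sum_jG(X_j)v_j(X)^2$. Then $\int(F-g)_+\le\eta_i$ and $\int g\ge1-\eta_i$. By Cauchy–Schwarz,

$$\int(g-g_+)_+\le\int\sqrt{g_+}\,\big|\sqrt{g_-}-\sqrt{g_+}\big|\le\Big(2-2\int g\Big)^{1/2}.$$

Consequently,

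$$\mathrm{TV}(P_0,P_{4\mathbf e_i})\le\int(F-g_+)_+\le\eta_i+\sqrt{2\eta_i}.\tag{7}$$

*Step 3: averaging.* An orthogonal projection of rank $t$ satisfies $\sum_i\Pi_{ji}^2=\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=t$. Split the coordinates according to whether $G(X_j)\le M$. This gives

$$\sum_i\eta_i=16\,\mathbb E\sum_jG(X_j)\Pi_{jj}(X)\le16Mt+\frac d{100}\le\frac d{50}.$$

Some index has $\eta_i\le1/50$. For it, (7) gives a distance of at most $0.22$, a contradiction. □

### B. One Resource

The next lemma uses standard two-point arguments [18]. We translate concentric ranges so that their midpoints are zero.

**Lemma 4.** *Suppose $k$ is the only resource and its ranges are concentric. There is a finite set $\mathcal U_k$ of utility vectors in the ranges such that every algorithm has regret at least $s_k/16$ on one of them.*

*Proof of Lemma 4.* Drop $k$ and fix $q<Q$. All levels above $q$ have utility zero in the instances below.

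First take $u_i=-w_i/2$ for $i\le q$. If each of these levels is played with probability at least $1/2$, the regret is at least $\sum_{i\le q}w_i/4$. Otherwise some level $i\le q$ is never played with probability above $1/2$. Changing $u_i$ to $w_i/2$ preserves this probability and gives regret at least $nw_q/4$. This proves the bound $\frac14\min\{nw_q,\sum_{i\le q}w_i\}$.

Next suppose $\sigma>0$. Let $\delta=\frac12\min\{w_q,\sigma\sqrt{q/n}\}$, and take $u_i=-\delta$ for $i\le q$. Some such level $i$ has at most $n/q$ expected plays. Change its utility to $\delta$. The relative entropy between the two histories is at most $2n\delta^2/(q\sigma^2)\le1/2$, so their distance is at most $1/2$ by Pinsker's inequality. Playing $i$ costs $\delta$ in the first instance, and avoiding it costs at least $\delta$ in the second. The two regrets sum to at least $n\delta/2$. This proves the bound $\frac18\min\{nw_q,\sigma\sqrt{qn}\}$.

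Let $\mathcal U_k$ contain all these instances, over all $i\le q<Q$. Omitting $q=Q$ from the definition of $s_k$ loses at most a factor of two. □

### C. All Resources

**Theorem 2 (Lower Bound).** *There is a universal constant $C$ such that the following holds for concentric ranges. For every algorithm, there is a prior supported in the ranges whose Bayes regrets $\rho_k=\mathbb E R_k(u)$ make $C\rho$ feasible.*

The worst instance for one resource depends on the utilities of the others. We use a Nash equilibrium to make all resources difficult under the same prior.

*Proof of Theorem 2.* For $q<Q_k$, let $X_{kq}$ be independent with density $f$. The prior $\nu_{k0}$ on resource $k$ sets

$$u_{kQ_k}=0,\qquad u_{kq}=\frac{w_{kq}}6(X_{kq}-2)\quad(q<Q_k).$$

For $1\le q<Q_k$, the prior $\nu_{kq}$ is the same except that $X_{kq}$ is replaced by $X_{kq}+4$. All these priors are supported in the ranges. Under $\nu_{k0}$, playing $q$ costs at least $w_{kq}/6$. Under $\nu_{kq}$, avoiding $q$ costs at least $w_{kq}/6$.

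*Step 1: the prior.* Consider a finite game with one player per resource. Player $k$ chooses either one of the priors $\nu_{kq}$, $0\le q<Q_k$, or a point mass from $\mathcal U_k$. Independently for each player, the choice is then replaced by $\nu_{k0}$ with probability $1/2$. The payoff to player $k$ is the algorithm's expected regret on resource $k$.

Every finite game has a mixed equilibrium [19]. Fix one, with payoffs $\rho_k$. Let $\zeta=(\zeta_k)$ be the resulting independent choices after replacement. This defines our prior.

Write $\rho_k(\nu)$ for the expected regret of resource $k$ when it uses the prior $\nu$ and the others use $\zeta_{-k}$. A player who deviates to $\nu$ receives $(\rho_k(\nu)+\rho_k(\nu_{k0}))/2$. Hence every available choice $\nu$ satisfies

$$\rho_k(\nu)+\rho_k(\nu_{k0})\le2\rho_k.\tag{8}$$

An algorithm for resource $k$ alone can simulate the other resources. So Lemma 4 and (8) give $\rho_k\ge s_k/32$.

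*Step 2: few changes are detected early.* Fix $t\in[n]$. Given $\zeta$, the first $t$ actions are the output of a procedure making $t-1$ linear measurements of $X$, with the score noise included in its seed.

Call a pair $(k,q)$ with $q<Q_k$ *detected* if $\zeta_k=\nu_{k0}$ and replacing $\zeta_k$ by $\nu_{kq}$ changes the law of these actions by more than $1/4$ in total variation. By Lemma 3, at most $C_0(t-1)$ pairs are detected for each $\zeta$.

Suppose $\zeta_k=\nu_{k0}$ and $(k,q)$ is not detected. The replacement changes the expected fraction of the first $t$ periods spent on $q$ by at most $1/4$. The regrets of resource $k$ before and after the replacement therefore sum to at least

$$\frac{w_{kq}}6\cdot\frac{3t}4=\frac{tw_{kq}}8.$$

Averaging over $\zeta_{-k}$ and applying (8),

$$2\rho_k\ge\frac{tw_{kq}}8\,\Pr\big((k,q)\text{ is not detected}\mid\zeta_k=\nu_{k0}\big).$$

*Step 3: counting.* If $q<Q_k$ and $tw_{kq}>32\rho_k$, this conditional probability is below $1/2$. Since $\Pr(\zeta_k=\nu_{k0})\ge1/2$, the pair is detected with probability at least $1/4$. There are thus at most $4C_0(t-1)$ such pairs. Including the narrowest levels $Q_k$ at most doubles the count, so

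$$\big|\{(k,q):tw_{kq}>32\rho_k\}\big|\le8C_0(t-1).\tag{9}$$

Set $r=256C_0\rho$. For $t'\in[n]$, apply (9) with $t=\lceil t'/(8C_0)\rceil$. It gives $\sum_kN_k(t')\le8C_0(t-1)<t'$, which is (1). Since $r_k\ge s_k$, Lemma 1 gives (2). □

Theorems 1 and 2 identify, for concentric ranges, the achievable vectors $(\sup_uR_k(u))_k$ of regret guarantees with the feasible budgets, up to a universal factor. Combining them with Lemma 1 gives the main result.

**Theorem 3 (Minimax Regret).** *In the model of Section III, for all $K$, all $Q_k\ge2$, all widths, all $n\ge1$ and all $\sigma\ge0$,*

$$\mathcal R\asymp\Psi+\sum_ks_k.$$

*The upper bound holds for every placement of the ranges, and the lower bound holds for every concentric placement.*

For one resource, (2) implies (1), because each level due at $t$ has width above $r/t$ and these widths sum to at most $r$. So $s_k$ is indeed the minimax rate of resource $k$ alone.

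## VI. Evaluation in Three Scenarios

**Scenario I: equal widths.** Let $Q_k=Q$ and $w_{kq}=w$. The $k$th resource to be completed cannot finish before position $kQ$. Hence

$$\Psi=w\sum_k\min\{kQ,n\}\asymp Kw\min\{KQ,n\}.$$

Also $s_k\asymp\min\{nw,\,Qw+\sigma\sqrt{Qn}\}$. With independent noise of variance $V$ per timestep, $\sigma^2=V/\chi$, and

$$\chi\mathcal R\asymp K\min\big\{wT,\ \sqrt{VQT}+\chi KQw\big\}.$$

This limits how far [1] can be improved in three ways.

- Narrowing the ranges does not change the order of the minimax regret anywhere in the interval $\sqrt{VQ/T}\le w\le\sqrt{VT/Q}/(\chi K)$.
- For $V=0$ and $n\ge KQ$, aggregation multiplies the regret by order $K$. It raises it from $\chi KQw$, for separately observed resources, to $\chi K^2Qw$.
- The proof of (9) needs only the priors $\nu_{kq}$, under which every gap is at least $w/6$. For $n\ge KQ$, the cost $\Omega(\chi K^2Qw)$ therefore persists on instances with $\Delta\ge w/6$, and gap-dependent bounds cannot avoid it.

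**Scenario II: one width per resource.** Let $w_{kq}=w_k$, as when all utilities of resource $k$ are known to lie in $[0,w_k]$. Suppose $n\ge\sum_kQ_k$. Then $\Psi$ is the least weighted completion time of jobs with lengths $Q_k$ and weights $w_k$. Smith's rule [20] states that it is optimal to process the jobs in decreasing order of $w_k/Q_k$. This gives

$$\mathcal R\asymp\sum_{j\le k}\min\{Q_jw_k,\ Q_kw_j\}+\sum_k\min\big\{nw_k,\ \sigma\sqrt{Q_kn}\big\}.$$

**Scenario III: decaying widths.** Let $Q_k=Q\ge K\ge2$ and $w_{kq}=\alpha_k/q$, with $\alpha_k>0$. Take $\sigma=0$ and $n\ge Q(1+\ln Q)$, so that $s_k\asymp\alpha_k\log Q$.

The budget $r_k=\sqrt{\alpha_k}\sum_j\sqrt{\alpha_j}$ satisfies (1), because $N_k(t)<t\alpha_k/r_k$. Conversely, (1) at $t=1$ gives $r_k\ge\alpha_k$, so $N_k(K)\ge K\alpha_k/r_k-1$. Condition (1) at $t=K$ then gives $\sum_k\alpha_k/r_k\le2$. By Cauchy–Schwarz, $\Psi\ge\frac12(\sum_k\sqrt{\alpha_k})^2$. Thus

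$$\mathcal R\asymp\Big(\sum_k\sqrt{\alpha_k}\Big)^2+\log Q\sum_k\alpha_k.$$

For $\alpha_k=k^{-2}$, the minimax regret is $\Theta(\log^2K+\log Q)$. On the same concentric ranges, the usual initial cost of dimension times reward range is $\Theta(KQ)$.

## VII. Concluding Remarks

With inference ranges and one aggregate score, each level has a deadline set by its width, and the resources must share the available scores to meet these deadlines. Up to universal constants, this scheduling constraint is the entire worst-case cost of aggregation.

We have not optimized the constants. Particular placements can be easier than concentric ones; disjoint ranges, for example, allow zero regret. A characterization for each individual placement remains open, including ranges $[0,w_{kq}]$ of unequal widths within a resource. Ranges that may be wrong and constraints that couple the signals are also outside the present results.

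## References

[1] X. Zhang, J. Zuo, Z. Huang, Z. Zhou, X. Chen, and C. Joe-Wong, "Learning with side information: Elastic multi-resource control for the Open RAN," *IEEE J. Sel. Areas Commun.*, 2024.

[2] N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai, "Bandits with mean bounds," arXiv:2002.08405.

[3] N. Cesa-Bianchi and O. Shamir, "Bandit regret scaling with the effective loss range," in *Proc. of ALT*, 2018.

[4] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. of COLT*, 2008.

[5] J. Zimmert and Y. Seldin, "Factored bandits," in *Proc. of NeurIPS*, 2018.

[6] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. of NIPS*, 2013.

[7] Y. Zhu, J. C. Duchi, and B. Van Roy, "Prior diffusiveness and regret in the linear-Gaussian bandit," arXiv:2601.02022, 2026.

[8] H. Hotelling, "Some improvements in weighing and other experimental techniques," *Ann. Math. Statist.*, vol. 15, 1944.

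[9] I. Rejwan and Y. Mansour, "Top-k combinatorial bandits with full-bandit feedback," in *Proc. of ALT*, 2020.

[10] Y. Peng and Q. Yang, "Feedback rounds and query costs in sparse product pure exploration," arXiv:2611.33245, 2026.

[11] F. Adachi, M. Sawahashi, and K. Okawa, "Tree-structured generation of orthogonal spreading codes with different lengths for forward link of DS-CDMA mobile radio," *Electronics Letters*, vol. 33, 1997.

[12] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[13] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[14] E. Arias-Castro, "Detecting a vector based on linear measurements," arXiv:1112.6235.

[15] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. of SODA*, 2013.

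[16] D. Krieg, "Randomized versus deterministic optimization for convex and symmetric input classes," arXiv:2611.37642, 2026.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[19] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.

[20] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, vol. 3, 1956.
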